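# Strengthenings of the Gomory fractional cut with largest merit index

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine, for every right-hand side $r$, the largest merit index of a minimal inequality of the one-row infinite group problem that dominates the Gomory fractional cut. The value is given by a closed formula that involves the smallest prime factor of $\lceil 1/r\rceil$. We also determine all maximizers. Each is discontinuous and, away from its jumps, is the strong fractional cut of Letchford and Lodi for one of two explicit multiples of the row. Continuous extreme inequalities in the same class approach the maximum but never attain it. The proof uses a sharp variance bound for subadditive functions on finite abelian groups. Finally, we bound the merit index of a minimal one-row mixed integer inequality in terms of its largest continuous coefficient, with equality for the Gomory mixed integer cut.

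## 1 Introduction

The infinite group problem produces infinitely many cutting planes from one row of a simplex tableau, so a criterion is needed to choose among them. Gomory and Johnson [8] proposed the merit index for this purpose, and it has since been evaluated for several families of inequalities. We ask which inequality it actually selects.

Let $I^1$ be the group of real numbers modulo 1, represented by $[0,1)$, and let $0<r<1$.

**Definition 1** ([6]). *$PI(r,1)$ is the set of finitely supported $t:I^1\to\mathbb Z_+$ with $\sum_u ut(u)=r$. A function $\phi:I^1\to\mathbb R_+$ with $\phi(0)=0$ and $\phi(r)=1$ is valid if $\sum_u\phi(u)t(u)\ge1$ on this set. A valid function is minimal if no other valid function lies below it. It is extreme if it is not the midpoint of two distinct valid functions.* □

**Theorem 2** ([6, 7]). *A function $\phi:I^1\to\mathbb R_+$ with $\phi(0)=0$ is minimal iff it is subadditive and satisfies the symmetry condition $\phi(u)+\phi(r-u)=1$ for all $u$. A continuous piecewise linear minimal function with two slopes is extreme.* □

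**Definition 3** ([8]). *The merit index $\mathbb M(\phi)$ is twice the area of $\{(u,v)\in[0,1)^2:\phi(u)+\phi(v)=\phi(u+v)\}$.* □

The Gomory mixed integer cut (GMIC) has merit index $r^2+(1-r)^2$. Dey, Richard, Miller and Li [3] proved that three families of discontinuous functions are extreme. One of them, the function $\pi$ of Letchford and Lodi [12] for $r\ge1/2$, has the larger merit index $r^2+3(1-r)^2$. In each family the discontinuous function beats its continuous approximations, and the authors suggest that this is a general phenomenon. All the functions they compare belong to the following class.

**Definition 4.** *$\mathcal F_r$ is the set of minimal functions for $PI(r,1)$ that dominate the Gomory fractional cut, that is, $\phi(x)\le x/r$ on $[0,1)$. By symmetry, this is equivalent to $\phi(x)=x/r$ on $[0,r]$.* □

We assume neither continuity nor piecewise linearity. Measurability turns out to be automatic.

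A normalization of this kind is needed, because otherwise the value 1 can be approached for every $r$. For irrational $r$, take the GMIC of a multiple of the row whose right-hand side is close to an integer. For $r\in\frac1n\mathbb Z$, take the function equal to the GMIC on $\frac1n\mathbb Z$ and to the fractional part of $nx$ elsewhere.

Let $Q=\lceil1/r\rceil$ and $q=Q-1$, and let $p$ be the smallest prime factor of $Q$. Our main result, Theorem 13, states that

$$\max_{\phi\in\mathcal F_r}\mathbb M(\phi)=\max\Big\{(qr)^2+3(1-qr)^2,\ \ 1-(Qr-1)+\frac{p}{2p-2}(Qr-1)^2\Big\} \tag{1}$$

and describes the maximizers. All of them are discontinuous, which proves a precise form of the suggestion in [3]. For $r\ge1/2$, the function $\pi$ is optimal in the whole class.

To our knowledge, earlier work computes the merit index only for given functions or parametric families [3, 8, 9]. The closest optimization result is due to Basu, Conforti, Di Summa and Zambelli [1]. They maximize a different criterion, the volume cut off, and find that the GMIC is optimal. We borrow their idea of sorting the values of a subadditive function. They apply it to groups of prime order and to connected groups, whereas we need finite groups of composite order as well.

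In Section 2 we show that a function of $\mathcal F_r$ with large merit index is governed by a finite group, and we prove the variance bound. In Section 3 we construct the maximizers and prove (1). Section 4 treats the mixed integer problem, and Section 5 contains concluding remarks.

## 2 Bounding the merit index of functions of $\mathcal F_r$

In this section we develop three tools. Proposition 5 relates the merit index to a sum over a countable group. Proposition 7 replaces this group by a finite one. Theorem 10 bounds the resulting finite sum.

### 2.1 Level sets

Fix $\phi\in\mathcal F_r$ and let $T=1/r$. As in Richard, Li and Miller [13], we pass to a superadditive function. For $x\in\mathbb R$ put $f(x)=\phi(rx)$ and $\psi(x)=x-f(x)$. The function $\psi$ is superadditive and vanishes on $[0,1]$, so it is nondecreasing. In particular, $\phi$ is measurable. Moreover,

$$\psi(x+T)=\psi(x)+T,\qquad \psi(1-x)=-\psi(x). \tag{2}$$

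For $v\in\mathbb R$ define

$$\alpha(v)=\inf\{x:\psi(x)\ge v\}-v,\qquad \ell(v)=1-\alpha(v)-\alpha(-v).$$

The function $\alpha$ is nonnegative, subadditive and $T$-periodic, and $\alpha(0)=0$. By (2), $\sup\{x:\psi(x)\le v\}=v+1-\alpha(-v)$. Up to its end points, the level set $\{\psi=v\}$ is therefore the interval from $v+\alpha(v)$ to $v+1-\alpha(-v)$. Its length is $\ell(v)\ge0$.

We regard $f$, $\alpha$ and $\ell$ as functions on $\mathbb T=\mathbb R/T\mathbb Z$, and $\psi$ also as a map from $\mathbb T$ to itself. Let

$$A(u,v)=\big(1-\alpha(u)-\alpha(v)-\alpha(-u-v)\big)_+ .$$

This quantity is symmetric in $u$, $v$ and $-u-v$. Subadditivity gives

$$A(u,v)\le\min\{\ell(u),\ell(v)\}. \tag{3}$$

For a countable subgroup $\Gamma$ of $\mathbb T$ and a coset $C$ of $\Gamma$, put

$$T_\Gamma=\sum_{v\in\Gamma}\ell(v),\qquad m_C=\sum_{v\in C}\ell(v),\qquad F_\Gamma=\sum_{u,v\in\Gamma}A(u,v)^2 .$$

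Note that $T_\Gamma\ge\ell(0)=1$ and $\sum_{C\ne\Gamma}m_C\le T-T_\Gamma$.

**Proposition 5.** *For every countable subgroup $\Gamma$ we have $F_\Gamma\le T_\Gamma^2$ and*

$$F_\Gamma\le T^2\,\mathbb M(\phi)\le F_\Gamma+(T-T_\Gamma)^2+2\sum_{C\ne\Gamma}m_C^2\le F_\Gamma+3(T-T_\Gamma)^2. \tag{4}$$

*Proof.* Give the triples $(x,y,z)\in\mathbb T^3$ with $x+y+z=1$ the measure $2\,dx\,dy$, which is invariant under permutations. Call such a triple tight if $f(x)+f(y)+f(z)=1$. By symmetry of $\phi$, the tight triples have measure $T^2\mathbb M(\phi)$. Each of them satisfies $\psi(x)+\psi(y)+\psi(z)=0$ in $\mathbb T$.

In a tight triple, $f(x)<f(1-z)$ unless $f(y)=0$. The zeros of $f$ form a subsemigroup of $\mathbb T$ that misses $(0,1)$, so there are finitely many. This gives the following bound.

(∗) If a measurable set $Z\subseteq\mathbb T^2$ is invariant under exchanging the coordinates, then the tight triples with $(x,1-z)\in Z$ have measure at most the area of $Z$.

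Let $B=\{x:\psi(x)\notin\Gamma\}$. Then $B=1-B$, and $B$ has measure $T-T_\Gamma$. A tight triple has zero, two or three entries in $B$.

Fix $u,v,w\in\Gamma$ with sum zero. The tight triples with these values of $\psi$ are $(u+a,v+b,w+c)$ with $a+b+c=1$ and, up to a null set, $a>\alpha(u)$, $b>\alpha(v)$, $c>\alpha(w)$. The upper bounds, such as $a<1-\alpha(-u)$, follow from these by subadditivity. These triples have measure $A(u,v)^2$. Hence the tight triples with no entry in $B$ have measure $F_\Gamma$, and (∗) gives $F_\Gamma\le T_\Gamma^2$.

Let $n_2$ be the measure of the tight triples with $x,z\in B$ and $y\notin B$. Let $n_3$ be the measure of those with $x,y,z\in B$. Then $T^2\mathbb M(\phi)=F_\Gamma+3n_2+n_3$. Applying (∗) to $B^2$ gives $n_2+n_3\le(T-T_\Gamma)^2$. Applying it to $\{(x,x')\in B^2:\psi(x)-\psi(x')\in\Gamma\}$ gives $n_2\le\sum_{C\ne\Gamma}m_C^2$. □

Now let $H$ be a subgroup of finite order $N$. Let $\mu$ and $V$ be the mean and variance of $\alpha$ on $H$. Averaging $\alpha(v)\le\alpha(u)+\alpha(v-u)$ over $u$ shows that $\alpha\le2\mu$ on $H$. Also $T_H=N(1-2\mu)$. Put
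$$e=\frac N{T_H}-1=\frac{2\mu}{1-2\mu}.$$

Suppose that $\alpha(u)+\alpha(v)+\alpha(-u-v)\le1$ for all $u,v\in H$. For independent uniform $u,v\in H$, the three arguments are pairwise independent. Therefore $F_H=N^2\big((1-3\mu)^2+3V\big)$, that is,

$$\frac{F_H}{T_H^2}=\Big(1-\frac e2\Big)^2+\frac{3V}{(1-2\mu)^2}. \tag{5}$$

When $V=c\mu^2$, the right-hand side equals $1-e+\frac{1+3c}{4}e^2$.

### 2.2 Finding a finite subgroup

Fix a countable subgroup $\Gamma$. Let $|\cdot|$ denote counting measure times Lebesgue measure on $\Gamma\times\mathbb R$. Put

$$P=\{(v,t):t\ge\alpha(v)\},\qquad \omega=(0,1),\qquad S=P\cap(\omega-P).$$

Then $P+P\subseteq P$ and $|S|=T_\Gamma$. Write $a\preceq b$ if $b-a\in P$. If $a\preceq b\preceq a$, then $a$ and $b$ have the same second coordinate, so such pairs form a null set.

The pairs in $S^2$ with $a\preceq b$ correspond to the decompositions $\omega=a+(b-a)+(\omega-b)$ into three elements of $P$. They have measure $F_\Gamma/2$. Hence the incomparable pairs in $S^2$ have measure $T_\Gamma^2-F_\Gamma$.

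Let $R(d)=|S\cap(S-d)|$. When few pairs are incomparable, the next result says that an incomparable translation either nearly preserves $S$ or moves most of it outside $S$.

**Proposition 6.** *If $d\notin P\cup(-P)$, then $R(d)\,(T_\Gamma-R(d))\le T_\Gamma^2-F_\Gamma$.*

*Proof.* Let $U=S\cap(S-d)$ and $W=S\setminus U$. Write $I(X,Y)$ for the measure of the incomparable pairs in $X\times Y$. To each comparable pair $(a,b)\in U\times W$ we assign a point $c\in S$ that is incomparable with $a+d$.

1. If $b\preceq a$, let $c=a-b$. Then $c\in S$, $c\preceq a$, and $(a+d)-c=b+d$. Since $b+d\preceq a+d\preceq\omega$ and $b+d\notin S$, we have $b+d\notin P$. Also $-(b+d)\notin P$, because otherwise $-d\in P$.

2. If $a\preceq b$, let $c=\omega+a-b$. Then $c\in S$, $a\preceq c$, and $c-(a+d)=\omega-b-d$. Since $0\preceq a+d\preceq b+d$ and $b+d\notin S$, we have $\omega-b-d\notin P$. Also $b+d-\omega\notin P$, because otherwise $d\in P$.

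For fixed $a$, both maps $b\mapsto c$ are injective and preserve measure, and their images overlap in a null set. Thus
$$|U||W|\le I(U,W)+I(U+d,S).$$
The map $a\mapsto\omega-a$ reverses $\preceq$, preserves $S$, and sends $U$ onto $U+d$. So $I(U+d,S)=I(U,S)$. Since $I(U,W)\le I(W,S)$, we obtain $|U||W|\le I(S,S)$. □

We now form a subgroup from the translations that nearly preserve $S$. This device goes back to Fournier's work on Young's inequality [5].

**Proposition 7.** *If $F_\Gamma>\frac79T_\Gamma^2$, then $\Gamma$ has a finite subgroup $H$ such that*

(a) *$T_H>\frac56T_\Gamma$,*

(b) *$\alpha\le\frac13$ on $H$,*

(c) *the order $N$ of $H$ satisfies $N<\frac43T_H$.*

*Proof.* For $v\in\Gamma$ consider the interval $J_v=[-\alpha(-v),\alpha(v)]$, which contains 0. Proposition 6 applies to $(v,t)$ for $t$ in the interior of $J_v$. Its conclusion extends to the end points, because $R(v,t)$ is continuous in $t$. If $J_v=\{0\}$, then $\pm(v,0)\in P$ and $R(v,0)=T_\Gamma$. Since $T_\Gamma^2-F_\Gamma<\frac29T_\Gamma^2$, one of the following holds throughout $J_v$:
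$$R(v,t)>\tfrac23T_\Gamma\qquad\text{or}\qquad R(v,t)<\tfrac13T_\Gamma .$$

Let $H$ be the set of $v$ of the first kind. It contains 0. The function $T_\Gamma-R(d)=|S\setminus(S-d)|$ is even and subadditive. So $u,v\in H$ implies $R(u-v,0)>\frac13T_\Gamma$, and $H$ is a subgroup.

For $d=(v,\alpha(v))\in P$, the set $S\cap(S-d)$ consists of the $a\in P$ with $\omega-a-d\in P$. Its measure is $\sum_{u\in\Gamma}A(u,v)$. Hence

$$\sum_{u\in\Gamma}A(u,v)>\tfrac23T_\Gamma\quad(v\in H),\qquad \sum_{u\in\Gamma}A(u,v)<\tfrac13T_\Gamma\quad(v\in\Gamma\setminus H). \tag{6}$$

The sum $\sum_u\min\{\ell(u),\varepsilon\}$ tends to zero with $\varepsilon$. By (3) and (6), $\ell$ is therefore bounded away from zero on $H$. As $\ell$ is summable, $H$ is finite.

(a) Put $t=1-T_H/T_\Gamma$. A triple with sum zero that is not contained in $H$ has at least two entries outside $H$. By (3) and (6),

$$F_\Gamma-F_H\le\frac32\sum_{v\in\Gamma\setminus H}\ell(v)\sum_{u\in\Gamma}A(u,v)\le\frac t2\,T_\Gamma^2 . \tag{7}$$

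Thus $\frac79<(1-t)^2+\frac t2$. The right-hand side is convex, equals $\frac79$ at $t=\frac16$, and equals $\frac12$ at $t=1$. So $t<\frac16$.

(b) Let $\beta=\alpha(v)$ be the largest value of $\alpha$ on $H$, and let $s=\sum_{u\in H}A(u,v)$. By (3), (6) and (a),
$$s>\tfrac23T_\Gamma-(T_\Gamma-T_H)>\tfrac35T_H .$$

Suppose that $\beta\ge\frac12$. Then $A(u,v)+A(-u,v)\le\ell(u)$. Indeed, if both terms are positive, they are at most $\frac12-\alpha(u)$ and $\frac12-\alpha(-u)$, and otherwise (3) applies. Summing over $u$ gives $s\le\frac12T_H$, a contradiction.

Suppose that $\frac13<\beta<\frac12$. By convexity, $(1-\beta-X)_+\le(1-\beta)(1-\frac X{2\beta})$ for $0\le X\le2\beta$. Take $X=\alpha(u)+\alpha(-u-v)$ and average over $u\in H$. Since $\beta\le2\mu$, we get
$$\frac sN\le(1-\beta)\Big(1-\frac\mu\beta\Big)=\frac{1-2\mu}2-\Big(\frac\mu\beta-\frac12\Big)(1-2\beta)\le\frac{T_H}{2N}.$$
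This is again a contradiction.

(c) By (b), $s=N(1-\beta-2\mu)$, so $\beta<\frac25(1-2\mu)$. We also have $\beta\le2\mu$ and $V\le\mu(\beta-\mu)$. Substituting each bound on $\beta$ into (5) gives
$$F_H/T_H^2\le1-\tfrac25e\qquad\text{and}\qquad F_H/T_H^2\le1-e+e^2 .$$
On the other hand, (7) gives $F_H>(\frac79-\frac t2)T_\Gamma^2\ge\frac79T_H^2$. The first bound now yields $e<\frac59$, and the second yields $e\notin[\frac13,\frac23]$. Hence $e<\frac13$. □

### 2.3 The variance of a subadditive function

In view of (5), it remains to bound $V$ in terms of $\mu$. In this subsection $|\cdot|$ denotes cardinality, and
$$c_n=\frac{n+1}{3(n-1)}.$$
This is the ratio of variance to squared mean for the sequence $0,1,\dots,n-1$. It is strictly decreasing in $n$.

**Theorem 8** (Kneser [11]). *Let $X,Y$ be nonempty subsets of a finite abelian group, and let $K$ be the stabilizer of $X+Y$. Then $|X+Y|\ge|X+K|+|Y+K|-|K|$.* □

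**Proposition 9.** *Let $n\ge2$, and let $g_0\le\dots\le g_{n-1}$ satisfy $g_{i+j}-g_i\le b_j$ whenever $j\ge1$ and $i+j<n$. Put $\bar b=\frac1n\sum_{j=1}^{n-1}b_j$. Then $\operatorname{Var}g\le c_n\bar b^2$. Equality implies $g_i=g_0+2\bar b\,i/(n-1)$ for all $i$.*

*Proof.* Fix $1\le k<n$. We use Bayes' observation that a binomial variable with a uniformly distributed success probability is uniform. Let $\theta$ be uniform on $[0,1]$. Given $\theta$, let $X$ and $Y$ be independent binomial variables with $k-1$ and $n-k-1$ trials and success probability $\theta$. Then $X$, $Y$ and $X+Y$ are uniform on their ranges.

Take expectations in $g_{k+Y}-g_{k-1-X}\le b_{X+Y+1}$. It follows that the mean of $g$ over $i\ge k$ exceeds its mean over $i<k$ by at most $n\bar b/(n-1)$. For the sequence $h_i=2\bar b\,i/(n-1)$ the excess is exactly this number.

So $h-g$ has nonnegative covariance with each indicator $1_{i\ge k}$, and hence with the nondecreasing sequence $g$. Therefore $\operatorname{Var}h-\operatorname{Var}g\ge\operatorname{Var}(h-g)$. Finally, $\operatorname{Var}h=c_n\bar b^2$. □

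**Theorem 10.** *Let $H$ be an abelian group of order $N\ge2$, and let $p$ be the smallest prime factor of $N$. Let $\alpha:H\to\mathbb R_+$ be subadditive, with $\alpha(0)=0$ and mean $\mu$. Then*
$$\operatorname{Var}\alpha\le c_p\,\mu^2 .$$
*If equality holds and $\mu>0$, then $\alpha=2\mu\chi/(p-1)$ for a surjective homomorphism $\chi:H\to\mathbb Z/p\mathbb Z$, whose values are read in $\{0,\dots,p-1\}$.*

*Proof.* Assume $\mu>0$. We prove the inequality and show that, at equality, $\alpha$ takes each of the values $2\mu i/(p-1)$, $0\le i<p$, exactly $N/p$ times.

This implies the last assertion. Indeed, the zeros of $\alpha$ then form a subgroup of index $p$, and $\alpha$ takes distinct constant values on its cosets. If $\alpha(u)=2\mu/(p-1)$, then $\alpha(iu)\le i\alpha(u)$ forces $\alpha(iu)=i\alpha(u)$ for $i<p$, by induction on $i$.

For $p=2$, everything follows from $0\le\alpha\le2\mu$. Let $p\ge3$ and $\eta=N/(2p)$. List the elements of $H$, starting with 0, so that the values $g_0\le\dots\le g_{N-1}$ of $\alpha$ are in order. A *segment* is a nonempty initial part of this list. For segments $X,Y$, subadditivity gives
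$$g_{|X+Y|-1}\le g_{|X|-1}+g_{|Y|-1}.$$

*Case 1: all segments satisfy $|X+Y|\ge\min\{N,|X|+|Y|-\eta\}$.*

Put $g(x)=g_{\lceil x\rceil-1}$ for $0<x\le N$, and let $L=N-\eta$. The function $\gamma(t)=g(t+\eta)$ is nondecreasing and subadditive on $(0,L]$. We show that it satisfies the inequality that Favard [4] proved for concave functions.

Let $m(t)$ be the mean of $\gamma$ on $(0,t]$. Monotonicity gives $m\le\gamma$. Averaging $\gamma(t)\le\gamma(x)+\gamma(t-x)$ over $x$ gives $\gamma\le2m$. Hence, almost everywhere,
$$\tfrac43(tm^2)'-\gamma^2=\tfrac13(3\gamma-2m)(2m-\gamma)\ge0 .$$
Thus $\int_0^L\gamma^2\le\frac43G^2/L$, where $G=\int_0^L\gamma$.

On $(0,\eta]$ we have $g\le G/L$, and the integral of $g$ there is $N\mu-G$. It follows that $\int_0^Ng^2\le\frac43(N\mu)^2/L$. The mean of $\alpha^2$ is therefore at most
$$\frac43\cdot\frac{2p}{2p-1}\,\mu^2<\frac43\cdot\frac{2p-1}{2p-2}\,\mu^2=(1+c_p)\mu^2 .$$

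*Case 2: some segments $Y_0\subseteq X_0$ satisfy $|X_0+Y_0|<\min\{N,|X_0|+|Y_0|-\eta\}$.*

Let $K$ be the stabilizer of $X_0+Y_0$, with order $k$ and index $n$. It is a proper subgroup, so $n\ge p$ and $k\le2\eta$. Theorem 8 gives
$$0\le|Y_0+K|-|Y_0|<k-\eta\le k/2\qquad\text{and}\qquad 2|Y_0+K|-k<N .$$
Hence $Y_0$ contains more than half of $K$. Since $k$ divides both $|Y_0+K|$ and $N$, we have $|Y_0+K|\le N/2$. Also $k>\eta$, so $n<2p$ and $n$ is prime.

We claim that

$$g_{a+jk}\le g_a+g_{jk}\qquad\text{whenever } a+1>\eta,\ j\ge0 \text{ and } a+jk<N. \tag{8}$$

For $j\ge1$, take the segments of sizes $a+1$ and $jk+1$. Both sizes exceed $\eta$. It suffices to show that their sum has at least $a+jk+1$ elements. Assume that the sum is not $H$, and let $K'$ be its stabilizer.

If $K'\subseteq K$, then $|K'|$ divides $k$. The cosets of $K'$ that meet the second segment then contain at least $jk+|K'|$ elements, and Theorem 8 gives the claim.

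Otherwise $K+K'=H$, so all intersections of a coset of $K$ with a coset of $K'$ have the same size. Name the two segments so that $Y\subseteq X$. If $Y_0\subseteq Y$, then both segments meet more than half of the cosets of $K'$. This gives $X+Y=X+Y+K'=H$, which was excluded.

So $Y\subseteq Y_0\subseteq Y_0+K$, and $Y$ fills at most half of any coset of $K'$. Thus $|Y+K'|\ge2|Y|>2\eta\ge|K'|$. The set $Y+K'$ therefore contains at least two cosets, and
$$|Y+K'|-|K'|\ge\tfrac12|Y+K'|\ge|Y|.$$
Theorem 8 gives $|X+Y|\ge|X|+|Y|$. This proves (8).

For $0\le t<k$, let $\mu_t$ and $V_t$ be the mean and variance of the column $(g_{t+ik})_{0\le i<n}$. The differences $d_t=\mu_t-\mu_0$ are nonnegative and nondecreasing in $t$. Let $D=\{t:t+1>\eta\}$. This set contains $k-1$, and its density $\nu=|D|/k$ satisfies
$$\nu\ge1-\frac n{2p}\ge\frac1{n+1}.$$

For $t\in D$, apply Proposition 9 with $b_j=g_{jk}$. For $t\notin D$, apply it with $b_j=g_{t+jk}$. The hypotheses follow from (8), except when $t\notin D$ and $i=0$, where they are trivial. We obtain
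$$V_t\le c_n\mu_0^2\quad(t\in D),\qquad V_t\le c_n\mu_t^2\quad(t\notin D).$$

Monotonicity gives $nd_{k-1}\le g_{N-1}$. Averaging $g_{N-1}\le g_{k-1+ik}+g_{(n-1-i)k}$ over $i$ gives $g_{N-1}\le2\mu_0+d_{k-1}$. Hence $(n-1)d_t\le2\mu_0$ for all $t$, and so $\mu_t^2-\mu_0^2\ge nd_t^2$. With $J=\frac1k\sum_{t\in D}d_t^2$, we get
$$\operatorname{Var}\alpha=\frac1k\sum_tV_t+\operatorname{Var}d\le c_n\mu^2+(1+c_n)\operatorname{Var}d-nc_nJ .$$

Let $d_*=\min_{t\in D}d_t$. Then $(d_t-d_*/2)^2$ is at most $d_*^2/4$ outside $D$, and at most $d_*^2/4+d_t^2-d_*^2$ on $D$. Since $\nu d_*^2\le J$ and $n\ge3$,
$$\operatorname{Var}d\le J+\big(\tfrac14-\nu\big)d_*^2\le\max\Big\{1,\frac1{4\nu}\Big\}J\le\frac{n+1}4J .$$
As $(1+c_n)(n+1)/4=(n-\frac12)c_n$, we conclude that
$$\operatorname{Var}\alpha\le c_n\mu^2-\tfrac12c_nJ\le c_p\mu^2 .$$

At equality, $n=p$ and $J=0$. Then $d_{k-1}=0$, so all columns coincide. The equality case of Proposition 9 gives the required values. □

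## 3 Inequalities of largest merit index

In this section we first describe the candidates and compute their merit indices. We then prove that no other function of $\mathcal F_r$ does as well.

### 3.1 One-slope inequalities

**Definition 11** ([2, 12]). *For $0<\rho<1$ let $k=\lceil1/\rho\rceil$, and let $y_j=\rho+(j-1)\frac{1-\rho}{k-1}$ for $1\le j\le k$. Define*
$$\lambda_\rho(x)=\begin{cases}x/\rho&0\le x\le\rho\\ (x-j/k)/\rho&y_j<x<y_{j+1},\ 1\le j<k\\ (k-j)/(k-1)&x=y_j,\ 1<j<k.\end{cases}$$
□

Away from its jumps, $\lambda_\rho$ is the strong fractional cut of Letchford and Lodi [12]. Dash and Günlük [2] obtained it as a limit of two-step MIR functions. For $\rho\ge1/2$ it is the function $\pi$ of [3]. We repeat the limit construction in a form that also gives the merit index.

**Proposition 12.** *We have $\lambda_\rho\in\mathcal F_\rho$ and*
$$\mathbb M(\lambda_\rho)=1-(k\rho-1)+\frac k{2k-2}(k\rho-1)^2 .$$
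*Moreover, there are continuous two-slope functions $\lambda^\varepsilon\in\mathcal F_\rho$ with $\liminf_{\varepsilon\downarrow0}\mathbb M(\lambda^\varepsilon)\ge\mathbb M(\lambda_\rho)$.*

*Proof.* Let $T=1/\rho$, and let $\langle j\rangle\in\{0,\dots,k-1\}$ be the residue of $j$ modulo $k$. For small $\varepsilon\ge0$ and $j\in\mathbb Z$ put

$$a_j=\frac{jT}k+s\langle-j\rangle,\qquad s=\frac{1-T/k+\varepsilon}{k-1}. \tag{9}$$

Then $a_{i+j}\le a_i+a_j$ and $a_{j+1}=1-a_{-j}+\varepsilon$. The intervals $[a_j,1-a_{-j}]$ have length $1$ or $1-ks>0$. They follow one another with gaps of length $\varepsilon$.

For $\varepsilon>0$, let $\psi_\varepsilon$ equal $jT/k$ on the $j$-th interval, and interpolate linearly in the gaps. Then
$$\psi_\varepsilon(x)=\frac Tk\max_{j\in\mathbb Z}\Big\{j-\frac{(a_j-x)_+}{\varepsilon}\Big\},$$
which shows that $\psi_\varepsilon$ is superadditive. It also satisfies (2) and vanishes on $[0,1]$.

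Hence $\lambda^\varepsilon(x)=Tx-\psi_\varepsilon(Tx)$ is periodic, subadditive and symmetric. A bounded subadditive function is nonnegative, so $\lambda^\varepsilon\in\mathcal F_\rho$.

For $\varepsilon=0$ and $1\le j\le k$ we have $a_j=Ty_j$. For $\varepsilon>0$ we have $\psi_\varepsilon(Ty_j)=T(j-1)/(k-1)$. It follows that $\lambda^\varepsilon\to\lambda_\rho$ pointwise. Subadditivity and symmetry pass to the limit, so $\lambda_\rho\in\mathcal F_\rho$.

Let $H$ be the subgroup of $\mathbb T$ of order $k$. For each of these functions, $\alpha(jT/k)=s\langle-j\rangle$. When $\varepsilon=0$ we have $T_H=T$, so $T^2\mathbb M(\lambda_\rho)=F_H$ by (4).

Formula (5) applies in this case. For $k\ge3$ we have $\alpha\le1-T/k<\frac13$ on $H$, and for $k=2$ the sum of the three values of $\alpha$ is $0$ or $2s<1$. Since $V=c_k\mu^2$ and $e=k\rho-1$, we obtain the stated value.

Finally, $T^2\mathbb M(\lambda^\varepsilon)\ge F_H$ by (4), and $F_H$ is continuous in $\varepsilon$. □

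### 3.2 The maximum and the maximizers

Recall that $Q=\lceil1/r\rceil$, $q=Q-1$, and $p$ is the smallest prime factor of $Q$. Define

$$\begin{aligned}\phi_1(x)&=\lambda_{qr}(qx),&M_1&=(qr)^2+3(1-qr)^2,\\ \phi_2(x)&=\lambda_{Qr/p}(Qx/p),&M_2&=1-(Qr-1)+\tfrac p{2p-2}(Qr-1)^2 .\end{aligned}$$

Let $n$ be a positive integer with $nr<1$, and let $g\in\mathcal F_{nr}$. Then $x\mapsto g(nx)$ belongs to $\mathcal F_r$. It has the same merit index as $g$, because multiplication by $n$ preserves measure on $I^1$.

The parameter $k$ of Definition 11 equals 2 for $\rho=qr$, and equals $p$ for $\rho=Qr/p$. So Proposition 12 gives $\phi_i\in\mathcal F_r$ and $\mathbb M(\phi_i)=M_i$ for $i=1,2$.

**Theorem 13.** *For every $0<r<1$, the largest merit index in $\mathcal F_r$ is $M^*=\max\{M_1,M_2\}$. A function $\phi\in\mathcal F_r$ attains it iff, for some $i$ with $M_i=M^*$, it agrees with $\phi_i$ wherever $\phi_i$ is continuous.*

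*Proof.* The "if" part is clear, since $\phi_i$ has finitely many jumps. Let $\phi\in\mathcal F_r$ satisfy $\mathbb M(\phi)\ge M^*$. It suffices to show that $\phi$ agrees with $\phi_1$ or $\phi_2$ away from the jumps.

Put $F=T^2\mathbb M(\phi)$ and $\delta=T-q\in(0,1]$, so that $T^2M_1=q^2+3\delta^2$. We first show that some finite subgroup $H$ of $\mathbb T$ satisfies one of two conditions.

(A) $H$ has order $q$, $T_H=q$, and $F=q^2+3\delta^2$.

(B) $H$ has order $Q$, $T_H=T$, and equality holds in Theorem 10 for $\alpha$ on $H$.

If $Q=2$, then (4) for $H=\{0\}$ gives $F\le1+3\delta^2$, so (A) holds. In Steps 1 and 2 we assume $Q\ge3$.

*Step 1: a large finite subgroup.* If $qr>\frac56$, then $M_1>\frac79$. Otherwise $Qr-1\le\frac32\cdot\frac56-1=\frac14$, and $M_2\ge\frac{25}{32}>\frac79$. Thus $F>\frac79T^2$.

Let $\Gamma$ be the group generated by the countable set $\{v:\ell(v)>0\}$. Then $m_C=0$ for every coset $C\ne\Gamma$, so
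$$F\le F_\Gamma+(T-T_\Gamma)^2\le T_\Gamma^2+(T-T_\Gamma)^2 .$$
If $1\le T_\Gamma\le T-1$, the right-hand side is at most
$$1+(T-1)^2=q^2-2(q-1)(1-\delta)+\delta^2<T^2M_1,$$
which is impossible. Hence $T_\Gamma>T-1>T/2$.

Now $F>\frac79T^2$ forces $T_\Gamma>\frac56T$. It also gives $F_\Gamma>\frac79T^2-(T-T_\Gamma)^2\ge\frac79T_\Gamma^2$. Let $H$ be the subgroup from Proposition 7, and let $N$ be its order.

We have $T_H>\frac{25}{36}T>\frac23T$. Proposition 5 gives $\frac79T^2<T_H^2+3(T-T_H)^2$, which excludes $\frac23\le T_H/T\le\frac56$. Therefore

$$\max\{\tfrac56T,\tfrac34N\}<T_H\le\min\{T,N\}. \tag{10}$$

In particular, $N\ge2$.

*Step 2: the order of the subgroup.* Let $p'$ be the smallest prime factor of $N$, and put $b=p'/(2p'-2)\le1$. Formula (5) applies by Proposition 7(b). Together with (4) and Theorem 10, it gives $F\le\Phi(T_H)$, where
$$\Phi(y)=y^2-y(N-y)+b(N-y)^2+3(T-y)^2 .$$
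For $T_H\le y\le\min\{T,N\}$, inequality (10) gives $N-y<y/3$ and $T-y<y/5$. Hence
$$\Phi'(y)=3y-(1+2b)(N-y)-6(T-y)>0 .$$
So $F\le\Phi(\min\{T,N\})$, and equality requires $T_H=\min\{T,N\}$. There are three cases.

1. $N<T$. Then $\frac56T<N\le q$. The function $y^2+3(T-y)^2$ is strictly increasing for $y\ge\frac34T$, so $\Phi(N)\le q^2+3\delta^2\le F$. Equality holds throughout, which gives (A).

2. $N=Q$. Then $\Phi(T)=T^2M_2\le F$. Equality holds throughout, which gives (B).

3. $N>Q$. Put $z=Nr-1$. Then $z<\frac13$ by (10), and $z>2(Qr-1)$ because $Qr-1<r$. Hence
$$\Phi(T)/T^2\le1-z+z^2<1-\tfrac23z<1-(Qr-1)\le M_2,$$
a contradiction.

*Step 3: identifying the function.* Suppose that (A) holds. Then $\alpha=0$ on $H$ and $F_H=q^2$. By (4), $\sum_{C\ne H}m_C^2\ge\delta^2$, while $\sum_{C\ne H}m_C\le\delta$. So exactly one coset $C\ne H$ has $m_C=\delta$. Since $m_{-C}=m_C$, we have $C=-C$, that is, $C=\frac T{2q}+H$.

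Thus $\psi$ is almost everywhere a multiple of $\frac T{2q}$. Its level set for the value $jT/q$ runs from $jT/q$ to $jT/q+1$. By monotonicity, $\psi=(j+\frac12)T/q$ on the open interval between this level set and the next one of the same form. Hence $\phi=\phi_1$ away from the jumps of $\phi_1$.

Suppose that (B) holds. The level sets of the multiples of $T/Q$ cover $\mathbb R$ up to a null set, so consecutive ones share an end point. The level set of 0 ends at 1. Hence $\alpha(T/Q)=1-T/Q=2\mu$.

If $\mu>0$, the homomorphism of Theorem 10 therefore sends $T/Q$ to $p-1$. So
$$\alpha(jT/Q)=\frac{1-T/Q}{p-1}\,\big((-j)\bmod p\big).$$
This also holds when $\mu=0$. The level sets of $\psi$ are then those given by (9) with $\varepsilon=0$, $k=p$, and $pT/Q$ in place of $T$. Hence $\phi=\phi_2$ away from the jumps of $\phi_2$. □

**Corollary 14.** *No continuous function of $\mathcal F_r$ has merit index $M^*$, but $M^*$ is the supremum over the continuous extreme functions of $\mathcal F_r$. If $M_i=M^*$, then $\phi_i$ is extreme.*

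*Proof.* Both $\phi_1$ and $\phi_2$ have jumps, so no maximizer is continuous. Write $\phi_i(x)=\lambda_\rho(nx)$, where $M_i=M^*$. The functions $\lambda^\varepsilon(nx)$ are extreme by Theorem 2. Their merit indices tend to $M^*$ by Proposition 12 and Theorem 13.

Let $\phi_i=\frac12(g+g')$ with $g,g'$ valid. Then $g$ and $g'$ are minimal, and they are additive wherever $\phi_i$ is. Being nonnegative and additive on $[0,r]$, they are linear there. So they are maximizers in $\mathcal F_r$. Each equals $\phi_1$ or $\phi_2$ away from the jumps, and their average is $\phi_i$. Hence both equal $\phi_i$ away from its jumps.

The function $g$ vanishes on $\frac1n\mathbb Z$, so it has period $1/n$. Modulo $1/n$, the jumps of $\phi_i$ are at the points $jz$ with $0\le j<k$, where $z=(\rho-1)/(n(k-1))$. There $\phi_i(jz)=j/(k-1)$. Thus $g(jz)=jg(z)$ and $(k-1)g(z)=g(r)=1$. So $g=\phi_i$. □

The following table illustrates Theorem 13, with values rounded to four decimals. For $r<1/2$, the strong fractional cut $\lambda_r$ of the original row need not be optimal.

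| $r$ | $\mathbb M(\mathrm{GMIC})$ | $\mathbb M(\lambda_r)$ | $M^*$ | maximizer |
|---|---|---|---|---|
| 0.6 | 0.5200 | 0.8400 | 0.8400 | $\lambda_{0.6}(x)$ |
| 0.45 | 0.5050 | 0.7419 | 0.8400 | $\lambda_{0.9}(2x)$ |
| 0.4 | 0.5200 | 0.8300 | 0.8300 | $\lambda_{0.4}(x)$ |
| 0.28 | 0.5968 | 0.8896 | 0.8944 | $\lambda_{0.56}(2x)$ |
| 0.115 | 0.7965 | 0.9657 | 0.9659 | $\lambda_{0.345}(3x)$ |

## 4 The merit index in the mixed integer infinite group problem

The continuous functions in Corollary 14 become arbitrarily steep. In this section we show that a large merit index always requires a steep slope. This matters in the mixed integer problem $MI(r,1)$, whose group equation contains two further nonnegative continuous variables with coefficients $+1$ and $-1$.

**Theorem 15** ([6, 10]). *In a minimal inequality for $MI(r,1)$, the integer variables have coefficients given by a minimal function $\phi$ for $PI(r,1)$. The continuous variables have the finite coefficients $s^\pm=\lim_{h\downarrow0}\phi(\pm h)/h$.* □

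The next result does not assume that $\phi\in\mathcal F_r$.

**Proposition 16.** *Consider a minimal inequality for $MI(r,1)$, and let $L=\max\{s^+,s^-\}$. Then $L\ge2$ and*
$$\mathbb M(\phi)\le\frac1{L^2}+\Big(1-\frac1L\Big)^2 .$$
*The GMIC attains equality for every $r$.*

*Proof.* For $h>0$, letting $n\to\infty$ in $\phi(\pm h)\le n\phi(\pm h/n)$ gives $\phi(\pm h)\le Lh$. By subadditivity, $\phi$ is Lipschitz with constant $L$. Its zeros form a proper closed subsemigroup of $I^1$, so there are finitely many.

For almost every additive pair $(x,y)$, the function $\phi$ is differentiable at $x$ and at $z=x+y$, and $\phi(x)<\phi(z)$. The function $t\mapsto\phi(t)+\phi(y)-\phi(t+y)$ has a minimum at $x$, so $\phi'(x)=\phi'(z)$. As in (∗), it follows that $\mathbb M(\phi)$ is at most the area of $\{(x,z):\phi'(x)=\phi'(z)\}$.

This area is at most $a^2+(1-a)^2$, where $a$ is the measure of $\{\phi'>0\}$. Since $\phi$ rises from 0 to 1 and returns to 0, we have $1/L\le a\le1-1/L$. This proves both inequalities. For the GMIC, $1/L=\min\{r,1-r\}$. □

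Consequently, a minimal mixed integer inequality can exceed the merit index of the GMIC only by having a larger maximum coefficient on the continuous variables.

## 5 Conclusion

We have maximized the merit index over all minimal one-row inequalities that dominate the Gomory fractional cut. Although no regularity is assumed, every maximizer is a discontinuous one-slope function. It is obtained by multiplying the row by $Q-1$ or by $Q/p$ and taking the strong fractional cut. The advantage of discontinuous functions observed in [3] therefore persists at the optimum of the whole class. Continuous extreme functions can make this advantage arbitrarily small. Once the largest continuous coefficient is prescribed, no minimal mixed integer inequality beats a GMIC with that coefficient.

These results concern the merit index itself, and we make no claim about computational performance. A natural next problem is to find the maximum when the slope to the right of the origin is prescribed but larger than $1/r$. The symmetry (2) takes a different form in that case, and Theorem 13 does not cover it.
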